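# Loss Spikes in Alternate Training through the Epochs: A Square-Root Law for Multi-Task Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Alternate Through the Epochs Stochastic Gradient method (ATE-SG) trains the shared and task-specific weights of a network in separate phases. We ask how the length of these phases affects the time the method can stay at a minimum. For the classical stochastic gradient method with learning rate $\eta$, a loss spike of fixed height takes at least $\exp(c/\eta)$ iterations. For networks with one rescaling symmetry between trunk and heads, we prove that ATE-SG with long phases of $n$ steps takes $\exp(\Theta(1/(\eta\sqrt n)))$ iterations, up to polynomial factors. We identify the constant in the exponent for small spike heights. The cause is a random walk of the trunk's scale, which changes the effective learning rate of the heads. For linear networks with several equally strong shared features, we find the limiting stationary law of this walk in closed form, and show that it has a power-law tail.

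## 1. Introduction

A hard-parameter sharing Multi-Task Neural Network (MTNN) consists of a shared trunk and one head for each of $K$ tasks. The ATE-SG method of Bellavia, Della Santa and Papini [1] performs Stochastic Gradient (SG) steps on the trunk for $E_0$ epochs, then on the heads for $E_{\rm ts}$ epochs, and repeats. Its convergence analysis, like that of block SG [2], does not distinguish between phase lengths. The experiments in [1] do: frequent alternation damps the oscillations of the loss, while phases of ten epochs produce spikes.

This suggests the following question. Start ATE-SG at a minimizer, with a learning rate far below the stability threshold of both blocks. *How long does it take for the loss to spike, and how does this time depend on the phase lengths?*

The closest earlier results are of two types.

i) Large deviation theory gives escape times that are exponential in $1/\eta$ for SG with a small learning rate [3, 4]. Large spikes of SG in a shallow network are studied in [5]. Heavy tails of SG iterates, with an index depending on the learning rate and batch size, are studied in [6].

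ii) Gradient flow conserves the imbalance between homogeneous layers [7], and SG noise drives it to an equilibrium [8]. The motion of SG along a manifold of minimizers over $O(\eta^{-2})$ steps is described in [9], building on [10].

In both types the noise is refreshed at every step. In ATE-SG, the error left in the heads at a switch stays frozen for a whole shared phase. To our knowledge, the effect of this frozen error on escape times has not been studied.

### 1.1. Contribution

Let $n_0$ and $n_1$ be the numbers of steps in a shared and in a task-specific phase.

- We determine the time $T$ at which the excess loss first reaches a small level $\delta$ (Theorem 3.5). Up to an arbitrarily small relative error and a term $O(\log(1/\eta))$,
$$
\log T=\frac{2\sqrt\delta}{\eta}\min\left\{\sqrt{\frac{r_1}{\mu_1n_0}},\ \sqrt{\frac{r_0}{\mu_0n_1}}\right\}.
$$
The constants $r_j,\mu_j$ are explicit in the Hessian and the gradient covariance. The result holds for general smooth losses and any fixed batch size.

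- Consequently, phases of length $\eta^{-2}$ produce spikes after polynomially many iterations, whereas SG needs exponentially many (Proposition 2.1).

- For linear networks with $m$ equally strong shared features, we obtain a limiting diffusion and its stationary law (Theorem 4.1). When $m<K$, the Lipschitz constant of the task-specific gradient has tail index $K-m+\frac12$, whatever the batch size and noise level. When $m=K$, it explodes in finite time.

Our proofs use the fluctuation–dissipation idea of [11] and drift arguments in the style of [12]. We study the algorithm analyzed in [1], which samples batches independently. The experiments in [1] use reshuffling and wide networks, and we do not claim to explain them.

Section 2 introduces the networks and treats classical SG. Section 3 proves the square-root law. Section 4 considers several shared features, and Section 5 concludes.

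## 2. Multi-Task Neural Networks with a Rescaling Symmetry

Write $w=(u,v)$, where $u$ contains the shared parameters and $v$ all the task-specific ones. Let $\ell(\mathcal B;w)$ be the aggregate loss on a batch $\mathcal B$. Batches have a fixed size $B$ and are drawn uniformly from a finite training set, independently at each step. Put $\ell(w)=\mathbb E\,\ell(\mathcal B;w)$. ATE-SG repeats
$$
n_0\text{ steps }\ u\leftarrow u-\eta\nabla_u\ell(\mathcal B;w),
\qquad
n_1\text{ steps }\ v\leftarrow v-\eta\nabla_v\ell(\mathcal B;w).
$$

**Definition 2.1 (Regular minimizer).** A point $w_*=(u_*,v_*)$ with $|u_*|=|v_*|>0$ is a *regular minimizer* if:

1. every batch loss is $C^4$ near $w_*$, and $\ell(\mathcal B;\lambda u,v/\lambda)=\ell(\mathcal B;u,v)$ for all $\lambda>0$;
2. $\nabla\ell(w_*)=0$, and $\nabla^2\ell(w_*)$ is positive semidefinite with kernel spanned by $(u_*,-v_*)$;
3. $\langle v_*,\nabla_v\ell(\mathcal B;w_*)\rangle\ne0$ for some batch.

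The first condition holds, for example, for a bias-free trunk made of one linear unit, one ReLU unit, or one convolutional ReLU filter, followed by linear heads and smooth task losses. In the ReLU cases, no training pre-activation should vanish at $u_*$. The second condition says that rescaling is the only degeneracy. The third says that the batches do not all agree on the scale of the outputs.

Using one learning rate is no restriction on the dynamics. A rescaling with $\lambda^4=\eta_0/\eta_1$ turns distinct rates $\eta_0,\eta_1$ into the common rate $\sqrt{\eta_0\eta_1}$.

### 2.1. Loss Differentiation along the Orbit

Differentiating the symmetry gives
$$
\langle u,\nabla_u\ell(\mathcal B;w)\rangle=\langle v,\nabla_v\ell(\mathcal B;w)\rangle. \tag{1}
$$

**Notation 2.1 (Block constants).** The index $j=0$ refers to $u$ and $j=1$ to $v$. At $w_*$, let $H_j$ be the diagonal Hessian blocks, $H_{01}$ the mixed block, and $\Sigma_j$ the covariances of the partial batch gradients. Condition 2 gives $H_j\succ0$. Let $S_j\succeq0$ solve $H_jS_j+S_jH_j=\Sigma_j$. With $\hat w_0=u_*/|u_*|$ and $\hat w_1=v_*/|v_*|$, set
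$$
\mu_j=\lambda_{\max}(H_jS_j),\quad
D_j=\operatorname{tr}(H_jS_j),\quad
\nu_j=\hat w_j^TH_jS_jH_j\hat w_j,\quad
r_j=D_j/\nu_j,
$$
and
$$
J_1=\frac2\eta\sqrt{\frac{r_1\delta}{\mu_1n_0}},\qquad
J_0=\frac2\eta\sqrt{\frac{r_0\delta}{\mu_0n_1}},\qquad
J=\min\{J_0,J_1\}. \tag{2}
$$

These constants are positive. Indeed, $\nu_j=0$ would give $S_jH_j\hat w_j=0$ and hence $\hat w_j^T\Sigma_j\hat w_j=0$, contradicting condition 3 and (1).

We assume from now on that $\ell(w_*)=0$. In the proofs we also take $|u_*|=|v_*|=1$. This amounts to dividing the parameters by $|u_*|$ and $\eta$ by $|u_*|^2$, which leaves (2) unchanged.

The *valley* $\mathcal U$ consists of all rescalings of those points of a fixed small ball around $w_*$ at which $\ell<\delta$. By condition 2, a point of $\mathcal U$ lies within $O(\sqrt\delta)$ of $w_*$ whenever either of its blocks has norm $1+O(\sqrt\delta)$.

**Proposition 2.1 (Classical SG).** *For each $\delta>0$ there is $c>0$ such that SG, started at $w_*$, keeps $\ell<\delta$ for $e^{c/\eta}$ iterations, with probability tending to one as $\eta\to0$.*

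*Proof.* By (1), one step changes $Q=|u|^2-|v|^2$ by
$$
\eta^2\big(|\nabla_u\ell(\mathcal B;w)|^2-|\nabla_v\ell(\mathcal B;w)|^2\big).
$$
At $(\sqrt z\,u_*,v_*/\sqrt z)$ this has mean $\eta^2(\operatorname{tr}\Sigma_0/z-z\operatorname{tr}\Sigma_1)$. Choose $q$ large and then $\delta'<\delta$ small. In the part of the valley where $|Q|\le2q$ and $\ell\le\delta'$:

- if $|Q|\ge q$, the increment of $|Q|$ is $O(\eta^2)$ and has mean at most $-c\eta^2$;
- if $\ell\ge\delta'/2$, the increment of $\ell$ is $O(\eta)$ and has mean at most $-c\eta$.

For small $c'$, the processes $e^{c'|Q|/\eta^2}$ and $e^{c'\ell/\eta}$ are therefore supermartingales in the respective layers. Each attempt to cross a layer succeeds with probability at most $e^{-c''/\eta}$. A union bound concludes the proof. ∎

## 3. Spikes of Alternate Training

We fix $\alpha>1$ and assume
$$
\eta^{-1}\log^2(1/\eta)\le n_0,n_1\le\eta^{-\alpha}. \tag{3}
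$$
We also fix $\varepsilon\in(0,1/4)$. Then $\delta$ is taken sufficiently small, and $\eta$ sufficiently small given $\delta$.

The constants $c,C$ and those in $O(\cdot)$ depend only on the problem and on $\alpha$, unless a subscript shows otherwise. The exponents in $\eta^{\pm C}$ may also depend on $\varepsilon$. By *exit* we mean the first exit from $\mathcal U$.

We describe the case in which the trunk is large, and write $\mu,D,\nu,r$ for $\mu_1,D_1,\nu_1,r_1$. Every definition and lemma has a *mirror* version, obtained by exchanging the blocks.

### 3.1. One Training Cycle

A *cycle* is a task-specific phase followed by a shared phase. Suppose that it starts in $\mathcal U$ with $z=|u|^2\ge1/5$. Throughout the cycle we use the coordinates $x=u/\sqrt z$ and $y=\sqrt z\,v$. In these coordinates the heads and the trunk have learning rates
$$
a=\eta z,\qquad b=\eta/z.
$$
We call $a$ the *level*. Let $x$ now denote the initial trunk, a unit vector, and put
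$$
\gamma=\eta^2n_0,\qquad
\omega=\frac{\gamma}{\gamma+a},\qquad
h=\omega a,\qquad
\rho=|x-u_*|.
$$
Then $\omega\asymp\min\{1,bn_0\}$ and $h\le\gamma$. Moreover, $z\omega\ge1/6$, so
$$
h\ge\eta/6,\qquad b\le6\eta\omega,\qquad b\le36\omega^2a. \tag{4}
$$

Let $Y(x)$ be the minimizer of $\ell(x,\cdot)$ near $v_*$, and let $\bar\ell(x)=\ell(x,Y(x))$. The function $\bar\ell$ is scale invariant. Its Hessian at $u_*$ is a Schur complement with kernel spanned by $u_*$. Hence $\bar\ell(x)\asymp\rho^2$ and $|\nabla\bar\ell(x)|\asymp\rho$.

**The task-specific phase.** Suppose $a\le2\delta$. Put $e_i=y_i-Y(x)$ and $P=I-aH_1$, so that $\|P\|\le1-ca$. Before exit,
$$
e_{i+1}=Pe_i-a\nabla_v\ell(\mathcal B_i;w_*)-a\zeta_i+O(a\sqrt\delta\,|e_i|), \tag{5}
$$
where $\zeta_i$ is a martingale difference of size $O(\sqrt\delta)$, set to zero after exit. Up to and including the exit step,
$$
e_i=P^ie_0+Z_i+Z_i'+O(\delta),\qquad
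Z_i=-a\sum_{l<i}P^{i-1-l}\nabla_v\ell(\mathcal B_l;w_*), \tag{6}
$$
where $Z'_i$ is the same sum formed with the $\zeta_l$. The equation for $S_1$ and Azuma's inequality give
$$
\operatorname{Cov}Z_i=a(S_1-P^iS_1P^i)+O(a^2),\qquad
\mathbb P(|Z_i'|>\delta^{3/4})\le Ce^{-c\sqrt\delta/a}. \tag{7}
$$
By (3), $(1-ca)^{n_1/2}\le\eta^{10}$. We write $y,e,Z$ for the values at the end of the phase.

**The shared phase.** Let $G=\nabla_u\ell(x,y)$, and let $s_i$ be the displacement of the trunk after $i$ steps. Linearizing the gradient gives, up to exit,
$$
s_i=-\phi_iG+N_i+R_i,\qquad
\phi_i=b\sum_{l<i}(I-bH_0)^l, \tag{8}
$$
$$
|R_i|\le Cb\sum_{l<i}(1-cb)^{i-1-l}(\rho+|e|+|s_l|)\,|s_l|. \tag{9}
$$
Here $N_i$ is a weighted sum of the gradient noise, stopped at exit. Its terms are martingale differences whose squared bounds add up to at most $C\omega b$. We omit the index when $i=n_0$. The eigenvalues of $\phi$ show that
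$$
c\omega I\preceq\phi\preceq C\omega I,\qquad
\phi=\omega(I+O(\omega)),\qquad
\phi_iH_0\preceq I. \tag{10}
$$

Call the event $|N_i|>\omega\delta$ an *accident*. By Azuma's inequality and (4), it has probability at most $Ce^{-c\delta^2/\eta}$ per iteration. Since $J=o(1/\eta)$, with probability tending to one there is no accident within the time horizons considered below. We may therefore count an accident as an exit. In the absence of accidents,
$$
s_i=-\phi_iG+O(\omega\delta),\qquad |s_i|\le C\omega\sqrt\delta. \tag{11}
$$

Let $\Delta$ denote the increment over a cycle. Put $\bar G=\nabla\bar\ell(x)$ and
$$
s'=s+\phi\bar G=-\phi(G-\bar G)+N+R.
$$
Since $\bar\ell(x+s)\le\ell(x+s,Y(x))$, Taylor's theorem gives
$$
\Delta\bar\ell\le\langle\bar G,s\rangle+\tfrac12s^TH_0s+C\sqrt\delta\,|s|^2.
$$
Substituting $s=-\phi\bar G+s'$ and using (10), we obtain, for some $c_0>0$,
$$
\Delta\bar\ell\le-c_0\omega\rho^2+\langle g,s'\rangle+C|s'|^2,
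\qquad g=(I-H_0\phi)\bar G=O(\rho). \tag{12}
$$

To bound the exit probability from below we use a classical inequality.

**Theorem 3.1 (Kolmogorov; see [13, Theorem 5.2.2]).** *For each $\varepsilon'>0$ there are $t_1,\kappa_1>0$ with the following property. Let $X$ be a sum of independent centered variables, each bounded by $\beta$, with $\operatorname{Var}X=1$. If $t\ge t_1$ and $t\beta\le\kappa_1$, then $\mathbb P(X>t)\ge e^{-(1+\varepsilon')t^2/2}$.*

**Lemma 3.2 (Exit at a given level).** *A task-specific phase at level $a\ge\eta/5$, started anywhere in $\mathcal U$, exits with probability at least*
$$
\eta\exp\left(-(1+\varepsilon)\frac{\delta}{\mu a}\right).
$$
*For $a\ge\delta$, the exit probability tends to one uniformly as $\eta\to0$.*

*Proof.* Let $K_0\ge1$ be a large constant depending on $\varepsilon$.

Suppose first that $a\ge\delta/K_0$. In $\mathcal U$, the gradient of the batch in condition 3 is within $O(\sqrt\delta)$ of a fixed nonzero vector. Drawing this batch $\lceil CK_0/\sqrt\delta\rceil$ times in a row forces an exit. Such a run has a positive probability independent of $\eta$, and $n_1\to\infty$. Both claims follow in this case.

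Now let $a<\delta/K_0$. Without exit, $\frac12e^TH_1e\le\delta+O(\delta^{3/2})$. If also $|Z'_{n_1}|\le\delta^{3/4}$, then (6) gives
$$
|H_1^{1/2}Z|\le\sqrt{2\delta}\,(1+C\delta^{1/4}).
$$
Project $H_1^{1/2}Z$ on a top eigenvector of $H_1^{1/2}S_1H_1^{1/2}$. This projection has variance $a(\mu+O(\delta))$ and independent summands of size $O(a)$. Theorem 3.1 applies with $t\asymp\sqrt{\delta/a}$ and $t\beta=O(\sqrt\delta)$. Thus the last display fails with probability at least $e^{-(1+\varepsilon)\delta/(\mu a)}$. For small $\delta$, the probability in (7) is at most half of this. ∎

Call a cycle *safe* if its conditional exit probability, given its starting point, is at most $\eta^{10}$. By Lemma 3.2, a safe cycle has $a<\delta$.

For such a cycle, $\mathbb E$ denotes conditional expectation given its start, with all variables and increments set to zero if the cycle exits. The norms $\|\cdot\|_1,\|\cdot\|_2$ refer to this expectation. This convention changes each martingale identity below by $O(\eta^{10})$, because the variables involved are bounded. These changes are absorbed by the displayed error terms.

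Next we define a corrected version of $\log z$. Put
$$
\tilde\omega=\frac1{\langle u_*,\phi^{-1}u_*\rangle},\qquad
p=\tilde\omega\,\phi^{-1}u_*,\qquad
\Phi=2\log\langle p,u\rangle,
$$
where $\phi$, and hence $p$, is a function of $z$.

**Lemma 3.3 (Drift and variance of the scale).** *There is $\Gamma=\Gamma(\varepsilon)$ such that $X_\pm=\Phi\mp\Gamma\bar\ell$ satisfy $X_\pm=\log z+O(\sqrt\delta)$. In every safe cycle, $|\Delta X_\pm|\le C\omega\sqrt\delta$ and*
$$
\pm(\mathbb E\Delta X_\pm+2Dh)\ge\omega\rho^2-h\big(\tfrac12\varepsilon D+C_\Gamma(\sqrt\delta+\omega)\big), \tag{13}
$$
$$
\omega^{-1}\mathbb E(\Delta X_\pm)^2=4hW+O_\Gamma\big(\sqrt\delta\,(h+\omega\rho^2)\big), \tag{14}
$$
*where $W\ge c$ and $W=\nu+O(\omega)$.*

*Proof.* **Step 1: the error left in the heads.** Let $Q_i=\mathbb Ee_ie_i^T$. By (5),
$$
Q_{i+1}=PQ_iP+a^2\Sigma_1+O\big(a\sqrt\delta\,(a+\|Q_i\|)\big).
$$
It follows that $\|Q_{i+1}-aS_1\|\le(1-ca)\|Q_i-aS_1\|+Ca^2\sqrt\delta$. Hence $Q_i=a(S_1+O(\sqrt\delta))$ for $i\ge n_1/2$.

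For these $i$, set $H=\nabla_v^2\ell(x,Y(x))$ and
$$
m_i=H\,\mathbb Ee_i+\tfrac a2\nabla_v^3\ell(x,Y(x))[S_1].
$$
Taylor's theorem gives $\mathbb E\nabla_v\ell(x,y_i)=m_i+O(a\sqrt\delta)$. Therefore
$$
m_{i+1}=(I-aH)m_i+O(a^2\sqrt\delta),
$$
and $m_{n_1}=O(a\sqrt\delta)$. We conclude that $\mathbb Ee=O(a)$ and $\mathbb E\nabla_v\ell(x,y)=O(a\sqrt\delta)$.

By (1), the radial component of the trunk gradient is
$$
\chi:=\langle x,G\rangle=\langle Y(x)+e,\nabla_v\ell(x,y)\rangle.
$$
Since $\nabla_v\ell(x,y)=H_1e+O(\sqrt\delta\,|e|)$, we obtain
$$
\mathbb E\chi=a(D+O(\sqrt\delta)),\qquad
\mathbb E\chi^2=a(\nu+O(\sqrt\delta)). \tag{15}
$$

**Step 2: the response of the trunk.** Put $\mathcal E=\rho^2+a$. Step 1 gives $\|G\|_2\le C\sqrt{\mathcal E}$, and (4) gives $\mathbb E|N_i|^2\le C\omega^3a$. By (9), $\|R_i\|_2\le C\omega\sqrt\delta\max_l\|s_l\|_2$. Thus (8) and (9) yield
$$
\max_i\|s_i\|_2\le C\omega\sqrt{\mathcal E},\qquad
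\|R\|_1\le C\omega^2\mathcal E,\qquad
\|R\|_2\le C\omega^2\sqrt{\delta\mathcal E}.
$$
Step 1 also gives $|\mathbb E(G-\bar G)|+\mathbb E|G-\bar G|^2\le Ca$. Hence $|\mathbb Es'|\le C\omega\mathcal E$ and $\mathbb E|s'|^2\le C\omega^2(a+\delta\mathcal E)$. Inserting these bounds in (12),
$$
\mathbb E\Delta\bar\ell\le-c\omega\rho^2+Ch(\sqrt\delta+\omega). \tag{16}
$$

**Step 3: the increment of $\Phi$.** We have
$$
0\preceq b\,\partial_b\phi=bn_0(I-bH_0)^{n_0-1}\preceq\phi.
$$
Together with (10), this shows that $p$ is bounded and Lipschitz in $\log z$. Moreover, $\langle p,u_*\rangle=1$ for every $z$. Consequently,
$$
\Phi=\log z+O(\rho),\qquad
\Delta\Phi=2\langle p,s\rangle+O\big(|s|(\rho+|s|)\big).
$$
Since $|\Delta\bar\ell|\le C\sqrt\delta\,|s|$, the two pathwise claims follow from (11).

The choice of $p$ gives $\langle p,\phi G\rangle=\tilde\omega(\chi+O(\rho|G|))$. Therefore
$$
\Delta\Phi=-2\tilde\omega\chi+2\langle p,N\rangle+\mathcal R, \tag{17}
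$$
where
$$
\|\mathcal R\|_1\le C\big(\omega\rho\sqrt{\mathcal E}+\omega^2\mathcal E\big),\qquad
\|\mathcal R\|_2\le C\omega\sqrt{\delta\mathcal E}.
$$
By (10), $\tilde\omega\asymp\omega$ and $\tilde\omega=\omega(1+O(\omega))$. Now (15) and Young's inequality give
$$
|\mathbb E\Delta\Phi+2Dh|\le h\big(\tfrac12\varepsilon D+C(\sqrt\delta+\omega)\big)+C_\varepsilon\,\omega\rho^2.
$$
Combining this with (16) proves (13) for large $\Gamma$.

Finally, $\chi$ is determined before the shared phase, so it is orthogonal to $N$. Squaring (17), and using $\|\Delta\bar\ell\|_2\le C\omega\sqrt{\delta\mathcal E}$, gives (14) with
$$
W=\frac{\tilde\omega^2}{\omega^2}\,\nu+\frac{\mathbb E\langle p,N\rangle^2}{\omega^2a}.\qquad∎
$$

### 3.2. Excursions of the Scale

An *excursion* starts at a task-specific phase with $z\ge1/4$. It performs cycles until an exit occurs, or $z<1/4$, or the next cycle is unsafe.

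If it ends with $z<1/4$, then $z\ge1/5$, and we call the next task-specific phase a *bridge*. Unless the bridge exits, it ends with $|v|^2\in[3,6]$, and a mirror excursion begins.

**Lemma 3.4 (Excursions).** *Let $a_k$ be the levels of the cycles in an excursion.*

*i) The expected number of cycles is at most $\eta^{-C}$.*

*ii) If initially $z\le6$, then*
$$
\mathbb E\sum_k e^{(1-2\varepsilon)ra_k/\gamma}\le\eta^{-C}.
$$

*iii) If initially $z\ge1$ and $a_*>0$, then the excursion exits, meets an unsafe cycle, or reaches a level of at least $a_*$, with probability at least*
$$
\eta^Ce^{-(1+2\varepsilon)ra_*/\gamma}.
$$

*Proof.* Let $\theta\in\{0,1-\varepsilon,1+\varepsilon\}$. Use the upper sign when $\theta>1$ and the lower sign otherwise. With $t_0=\log(1/2)$ and a large constant $L$, define $F_\theta$ by
$$
F_\theta(t_0)=0,\qquad F_\theta'(t_0)=1,\qquad
\frac{F_\theta''(t)}{F_\theta'(t)}=\theta r\left(1+\frac{\eta e^t}{\gamma}\right)\pm L.
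$$
At $t=\log z$, the last expression is $\theta r/\omega\pm L$. By the pathwise bounds of Lemma 3.3, Taylor's theorem gives
$$
\frac{\mathbb E\Delta F_\theta(X_\pm)}{F_\theta'(X_\pm)}
=\mathbb E\Delta X_\pm+\big(\theta r\pm L\omega+O_L(\sqrt\delta)\big)\frac{\mathbb E(\Delta X_\pm)^2}{2\omega}.
$$
Multiply by $\pm1$ and apply (13) and (14). For small $\delta$, the terms in $\omega\rho^2$ have a nonnegative sum. Since $r\nu=D$, what remains is at least
$$
h\left(2D|\theta-1|-\tfrac12\varepsilon D+2LW\omega-C_\Gamma\omega-C_{\Gamma,L}\sqrt\delta\right).
$$
Choosing $L$ large and then $\delta$ small, we obtain
$$
\pm\,\mathbb E\Delta F_\theta(X_\pm)\ge\varepsilon Dh\,F_\theta'(X_\pm). \tag{18}
$$

All the values of $t$ that occur lie in $[-2,\log(1/\eta)]$. On this interval,
$$
F_\theta\ge-C_L,\qquad
\eta^{C}\le F_\theta'(t)\,e^{-\theta r\eta e^t/\gamma}\le\eta^{-C}. \tag{19}
$$
Also, $\eta e^{X_\pm}=a(1+O(\sqrt\delta))$ and $h\ge\eta/6$.

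The function $F_0$ is bounded by $C_L$, so summing (18) over the excursion proves i). If initially $z\le6$, then initially $F_{1-\varepsilon}\le C_L$, and the same summation proves ii).

For iii), stop also on reaching the level $a_*$. The submartingale $F_{1+\varepsilon}(X_+)$ starts above a positive constant and is nonpositive when $z<1/4$. By (19), it stays below $\eta^{-C}e^{(1+2\varepsilon)ra_*/\gamma}$, unless it starts above the level $a_*$, in which case there is nothing to prove. Optional stopping gives the claim. ∎

### 3.3. Time to the First Spike

Reaching the level $a$ costs about $ra/\gamma$ in the exponent, and exiting from there costs about $\delta/(\mu a)$. The optimal trade-off is
$$
\min_{a>0}\left(\frac{ra}\gamma+\frac\delta{\mu a}\right)=J_1,
\qquad\text{attained at }\ a_*=\sqrt{\frac{\gamma\delta}{r\mu}}. \tag{20}
$$

**Theorem 3.5 (Square-root law).** *Start ATE-SG at a regular minimizer $w_*$, with phase lengths satisfying (3). Let $T$ be the first iteration at which $\ell(w)-\ell(w_*)\ge\delta$, and let $J$ be given by (2). For every $\varepsilon>0$ there are $C,\delta_0>0$ such that, for each fixed $\delta\in(0,\delta_0)$,*
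$$
\mathbb P\Big(\,|\log T-J|\le\varepsilon J+C\log(1/\eta)\Big)\longrightarrow1
\qquad\text{as }\eta\to0.
$$

*Proof.* We prove the statement with $2\varepsilon$ in place of $\varepsilon$.

First we may replace $T$ by the exit time. Inside $\mathcal U$, a phase changes the norm of each block by a factor $1+O(\sqrt\delta)$. Thus the first phase, of either type, with level at least $\delta$ has level at most $2\delta$. By Lemma 3.2, it exits with probability tending to one. With probability tending to one, the exit step therefore has normalized length $O(\delta)$, and it ends at a point with $\ell\ge\delta$.

**Upper bound.** The argument is symmetric in the blocks, so suppose $J=J_1$. From any switching time before exit, an excursion of one of the two types can be started after at most one phase.

A *round* consists of three successive excursions with their bridges. It ends early if an exit occurs, or once an unsafe cycle has been performed. By Lemma 3.4 i) and (3), its conditional expected length is at most $\eta^{-C}$ iterations.

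Unless the round ends earlier, its second or third excursion is of the non-mirror type and starts with $z\in[3,6]$. Apply Lemma 3.4 iii) with $a_*$ from (20). With probability at least $\eta^Ce^{-(1+2\varepsilon)J/2}$, the round contains an exit, an unsafe cycle, or a task-specific phase of level at least $a_*$.

In the second case an exit follows with probability at least $\eta^{10}$. In the third it follows with probability at least $\eta e^{-(1+\varepsilon)J/2}$, by Lemma 3.2. Hence each round exits with conditional probability at least $\eta^Ce^{-(1+2\varepsilon)J}$. The expected exit time is at most $\eta^{-C}e^{(1+2\varepsilon)J}$, and Markov's inequality proves the upper bound.

**Lower bound.** We may assume $J\ge\log(1/\eta)$. Follow the chain of excursions from $w_*$, until exit or until the first unsafe cycle has been performed. Count that cycle, and each bridge, as an additional cycle of the preceding excursion.

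Let $q$ be the probability of an exit within the first $k_*$ cycles of this chain. An unsafe cycle exits with probability at least $\eta^{10}$, so
$$
\mathbb P(T\le k_*)\le(1+\eta^{-10})q. \tag{21}
$$

For each cycle, let $a^-$ and $Z^-$ be the values of $a$ and $Z$ in the preceding cycle of the same excursion. In the first cycle, put $a^-=a$ and $Z^-=0$. Define
$$
\hat Z_i=(I-a^-H_1)^iZ^-+Z_i,\qquad
\Xi=-\langle g,\phi H_{01}Z\rangle-\tfrac12c_0\omega\rho^2.
$$
Consider the following conditions.

- **(C1)** For every $i\le n_1$, we have $|H_1^{1/2}\hat Z_i|^2\le2(1-\varepsilon)\delta$ and $|Z_i'|\le\delta^{3/4}$.
- **(C2)** We have $\omega|Z|^2\le\delta^{3/2}$. Moreover, every sum of $\Xi$ over consecutive cycles of the excursion, up to the present one, is at most $\delta^{3/2}$.

*Apart from accidents, there is no exit while these conditions hold.* By (6) and (11),
$$
s'=-\phi H_{01}Z+O(\omega\delta^{3/4}).
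$$
Thus (12) and Young's inequality give
$$
\bar\ell_{\rm new}\le(1-c\omega)\bar\ell+C\omega\delta^{3/2}+\Xi. \tag{22}
$$

An excursion of the chain that ends with $z<1/4$ spends its last $c/\sqrt\delta$ cycles in $z\le1$, where $\omega\ge1/2$. By (22), it ends with $\bar\ell\le C\delta^{3/2}$, with $C$ independent of its starting point. By (C2), the bridge then ends with $\ell\le C\delta^{3/2}$. Hence every excursion of the chain starts with $\ell\le C\delta^{3/2}$.

For a sufficiently large constant $C'$, inequality (22) implies
$$
\bar\ell_{\rm new}-C'\delta^{3/2}\le(\bar\ell-C'\delta^{3/2})_++\Xi.
$$
The bound on the sums in (C2) now gives $\bar\ell\le(C'+1)\delta^{3/2}$ throughout. In particular, $\rho$ and $|s|$ are $O(\delta^{3/4})$.

The shared phase and the subsequent renormalization change $e$ by $O(|s|)$. Therefore $e_0=Z^-+O(\delta^{3/4})$. Since $a=a^-(1+O(\sqrt\delta))$, we also have
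$$
\sup_i\|P^i-(I-a^-H_1)^i\|=O(\sqrt\delta). \tag{23}
$$
It follows from (6) that $e_i=\hat Z_i+O(\delta^{3/4})$. By (C1), the loss in the task-specific phase is at most $(1-\varepsilon)\delta+O(\delta^{5/4})$. In the shared phase, (10) and (11) give
$$
\ell(x+s_i,y)\le\ell(x,y)-\tfrac12G^T\phi_iG+O(\delta^{3/2}).
$$
So the iterates remain in $\mathcal U$, as claimed.

*Probability that (C1) fails.* Let $\xi$ be a unit vector and $0\le\lambda\le C\sqrt\delta/a^-$. Condition successively on the starts of the present and the preceding cycle. By (7) and (23), the two covariance contributions to $\hat Z_i$ add up to $a^-(S_1+O(\sqrt\delta))$. Each summand, multiplied by $\lambda$, is $O(\sqrt\delta)$. Hence, restricting to the event that the present cycle is reached,
$$
\mathbb E\exp\big(\lambda\langle\xi,H_1^{1/2}\hat Z_i\rangle\big)
\le\exp\big(\tfrac12\lambda^2a^-(\mu+O(\sqrt\delta))\big).
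$$
Apply Chernoff's bound, take a union over $i$ and over a fine finite net of unit vectors, and use (7) for $Z_i'$. The conditional failure probability is at most
$$
\eta^{-C}e^{-(1-2\varepsilon)\delta/(\mu a^-)}
\le\eta^{-C}e^{-(1-2\varepsilon)J}\,e^{(1-2\varepsilon)ra^-/\gamma},
$$
where we used (20). In the first cycle of an excursion, $a^-/\gamma\le6$. In every other cycle, $a^-$ is one of the levels in Lemma 3.4 ii). Thus (C1) fails in a given excursion with probability at most $\eta^{-C}e^{-(1-2\varepsilon)J}$.

*Probability that (C2) fails.* The vector $Z$ is conditionally sub-Gaussian with variance proxy $Ca$, and $\omega a\le\gamma$. So the first inequality in (C2) fails with probability at most $Ce^{-c\delta^{3/2}/\gamma}$. Moreover, the conditional expectation of $e^{\lambda\Xi}$ is at most
$$
\exp\big(\omega\rho^2(C\lambda^2\gamma-\tfrac12c_0\lambda)\big),
$$
which is at most one for $\lambda=c/\gamma$. The maximal inequality for nonnegative supermartingales gives the bound $e^{-c\delta^{3/2}/\gamma}$ for the sums beginning at any given cycle. Finally,
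$$
\delta^{3/2}/\gamma\ge c\sqrt\delta\,J^2,
$$
so both probabilities are at most $e^{-J}$ for small $\eta$.

Altogether, $q\le k_*\eta^{-C}e^{-(1-2\varepsilon)J}$. In (21), take $k_*=\lfloor\eta^{C''}e^{(1-2\varepsilon)J}\rfloor$ with $C''$ large. This proves the lower bound. ∎

Let us compare this result with Proposition 2.1, taking $n_0=n_1\asymp\eta^{-\tau}$. For $1<\tau<2$, we have $\log T\asymp\eta^{\tau/2-1}$, against at least $c/\eta$ for SG. For $\tau\ge2$, the spike occurs after polynomially many iterations. More precisely, under (3), the time is polynomial in $1/\eta$ exactly when
$$
\max\{n_0,n_1\}\gtrsim\frac1{\eta^2\log^2(1/\eta)}.
$$

**Remark 3.1 (Multi-task regression).** Let the inputs $x\in\mathbb R^d$ have empirical second moment $I$, and let the labels be $Mx+\xi\in\mathbb R^K$. Suppose that, over the training set, the entries of $\xi x^T$ are centered and uncorrelated, with variance $\sigma^2>0$. Use half the mean square error, and sample each batch with replacement.

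If $M$ has rank one with singular value $\beta$, the network $x\mapsto v\,u^Tx$ has $H_j=\beta I$ and $\Sigma_j=\beta\sigma^2I/B$. Then
$$
J=\frac{\sqrt{8B\delta}}{\beta\sigma\eta}\,
\min\left\{\sqrt{\frac K{n_0}},\ \sqrt{\frac d{n_1}}\right\}.
$$
As in the general case, spikes in each block are governed by the length of the *other* block's phase.

## 4. Several Shared Features

We keep the data model of Remark 3.1, but now $M$ has $m$ singular values equal to one and all others zero. The network is $x\mapsto VUx$, with $U\in\mathbb R^{m\times d}$ and $V\in\mathbb R^{K\times m}$.

Put $A=UU^T$. For a fixed trunk, $\lambda_{\max}(A)$ is the Lipschitz constant of the task-specific gradient. For SG, the small-$\eta$ motion along the minimizers is a deterministic flow that decreases the Hessian trace [9]. We show that long phases lead instead to a heavy-tailed diffusion.

Let $\mathcal W_N$ be the generator of the Wishart process [14]
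$$
dA=A^{1/2}d\mathbf B+d\mathbf B^TA^{1/2}+N I\,dt,
$$
where $\mathbf B$ is an $m\times m$ Brownian matrix. Let $\mathcal W_N^{\rm inv}$ be the generator under which $A^{-1}$ is such a process.

**Theorem 4.1 (Stationary law and explosion).** *Start ATE-SG at a minimizer, assume (3), and put $\kappa^2=\eta\sigma^2/(2B)$. As $\eta\to0$, the process given by $A$ after $\lfloor t/\kappa^2\rfloor$ cycles converges in law, locally in the positive definite cone, to the diffusion with generator*
$$
\mathcal L=\mathcal W_{2d-m}+\mathcal W^{\rm inv}_{2K-m}.
$$

*i) If $m<\min\{d,K\}$, the diffusion does not explode, and its unique stationary law is*
$$
\pi(dA)\propto(\det A)^{d-m-1/2}\,\det(I+A^2)^{-(d+K-m)/2}\,dA.
$$
*In particular, $\pi(\lambda_{\max}(A)>t)\asymp t^{-(K-m+1/2)}$ as $t\to\infty$.*

*ii) If $m=K<d$, then $\lambda_{\max}(A)$ tends to infinity in finite time, almost surely.*

*Proof.* After rotations, $M=\operatorname{diag}(I_m,0)$. Split $U=[U_1,U_2]$ and $V=[V_1;V_2]$ accordingly, and define
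$$
X=U_1+U_2U_2^TU_1^{-T},\qquad
Y=V_1+V_1^{-T}V_2^TV_2.
$$
The optimal heads for the trunk $U$ are $[X^{-1};0]$. The optimal trunk for the heads $V$ is $[Y^{-1},0]$.

Stop when $XX^T$ leaves a compact subset of the cone, or when a phase ends farther than $\eta^{1/8}$ from its optimum. In a task-specific phase, the error $E_i=V^{(i)}-[X^{-1};0]$ satisfies
$$
E_{i+1}=E_i(I-\eta A)+\eta\Xi_iU^T+\eta\zeta_i.
$$
Here $\Xi_i$ is the batch average of $\xi x^T$, and $\zeta_i$ is a martingale difference of size $O(\|E_i\|+\|U_2\|)$. The mean therefore decays geometrically, and
$$
\mathbb E\|E_{i+1}\|^4\le(1-c\eta)\,\mathbb E\|E_i\|^4+C\eta^3.
$$
The term $\eta\Xi_iU^T$ produces uncorrelated rows with limiting covariance $(\eta\sigma^2/B)(2I-\eta A)^{-1}$. The term $\eta\zeta_i$ changes this covariance by $o(\eta)$. By (3), the phase thus ends at
$$
V=[X^{-1};0]+\kappa[N_1;N_2],
$$
where $[N_1;N_2]$ has conditional mean $O(\eta)$, covariance $I+o(1)$, and bounded fourth moment. The same holds for the shared phase. In particular, over $O(1/\eta)$ cycles, the second stopping rule applies with probability $O(\eta^{1/2})$.

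Up to an error of conditional mean size $o(\kappa^2)$,
$$
Y^TY=(XX^T)^{-1}+\kappa\big(X^{-T}N_1+N_1^TX^{-1}\big)
+\kappa^2\big(N_1^TN_1+2N_2^TN_2\big).
$$
Up to $o(\kappa^2)$, this increment has the mean and covariance of a Wishart increment over time $\kappa^2$, with parameter $m+2(K-m)$. Likewise, the shared phase takes $(Y^TY)^{-1}$ to the next $XX^T$ by an increment with parameter $m+2(d-m)$.

Hence the conditional means and covariances per unit time converge locally uniformly to those of $\mathcal L$. The jumps vanish, and $\mathcal L$ is smooth and elliptic on the cone. After localization, these are the hypotheses of the diffusion approximation theorem [15, Theorem 7.4.1]. Since $XX^T-A=O(\|U_2\|^2)$, convergence follows.

For i), Itô's formula gives
$$
\mathcal W_N\log\det A=(N-m-1)\operatorname{tr}A^{-1}. \tag{24}
$$
The function $f=2\log\det(I+A)-\log\det A$ has compact sublevel sets and is invariant under inversion. By (24) and concavity of $\log\det$, we have $\mathcal W_Nf\le2Nm$ whenever $N\ge m+1$. So $\mathcal Lf$ is bounded above, and there is no explosion.

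Each of the two generators has the form $\psi^{-1}\operatorname{div}(\psi\,\mathcal D\nabla)$, with respectively
$$
\psi_0=(\det A)^{d-m-1/2},\qquad \mathcal D_0E=AE+EA,
$$
$$
\psi_1=(\det A)^{-K-1/2},\qquad \mathcal D_1E=AEA^2+A^2EA.
$$
The second pair follows from the first by inversion, whose Jacobian is $(\det A)^{-m-1}$. With $k=d+K-m$,
$$
\nabla\log(\pi/\psi_0)=-kA(I+A^2)^{-1},\qquad
\nabla\log(\pi/\psi_1)=kA^{-1}(I+A^2)^{-1}.
$$
Therefore $\mathcal D_0\nabla\log(\pi/\psi_0)+\mathcal D_1\nabla\log(\pi/\psi_1)=0$, and $\mathcal L$ is symmetric with respect to $\pi$.

Under $\pi$, the eigenvalues have density proportional to
$$
\prod_i\lambda_i^{d-m-1/2}(1+\lambda_i^2)^{-k/2}\prod_{i<j}|\lambda_i-\lambda_j|.
$$
The last product is at most $\prod_i(1+\lambda_i)^{m-1}$. Thus the density is bounded by a product of integrable factors, each decaying like $\lambda_i^{-(K-m)-3/2}$. This proves that $\pi$ is finite and gives the upper tail bound. Restricting all eigenvalues but one to $[1,2]$ gives the lower bound. Symmetry and non-explosion make $\pi$ stationary, and ellipticity makes it unique.

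For ii), use the clock $\tau=\int(\operatorname{tr}A+\operatorname{tr}A^{-1})\,dt$. By (24), the drift of $\log\det A$ is
$$
(2d-2m-1)\operatorname{tr}A^{-1}+\operatorname{tr}A\ \ge\ \frac{d\tau}{dt},
$$
and its quadratic variation is $4\tau$. So, for a scalar Brownian motion $\beta$,
$$
\log\det A\ge\log\det A(0)+\tau+2\beta_\tau.
$$
Since $d\tau/dt\ge(\det A)^{1/m}$, the lifetime is at most
$$
(\det A(0))^{-1/m}\int_0^\infty e^{-(\tau+2\beta_\tau)/m}\,d\tau<\infty.
$$
The determinant stays bounded away from zero. Hence $A$ can leave all compact sets only through $\lambda_{\max}(A)\to\infty$. ∎

## 5. Conclusion

We showed that the phase lengths of ATE-SG control its long-run stability. The error left in one block at a switch changes the scale of the other, and this scale sets the effective learning rate of the next phase. As a result, the exponent of the spike time is proportional to $1/(\eta\sqrt n)$ instead of $1/\eta$. Learning rates chosen from the partial Lipschitz constants at one minimizer do not account for this effect, because those constants keep changing along the set of minimizers.

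Three cases remain open: phases shorter than those in (3), sampling by reshuffling, and the exact spike exponent for networks with several rescaling symmetries.
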